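\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\begin{document}

\title{Sharp Statistical Rates for Optimal Transport Relaxations\\ on Geodesic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal transport relaxation of Mahdian, Blanchet and Glynn minimizes a transport cost over a Wasserstein ball of order $k$ around the empirical measure. On a metric space of covering dimension $d$, their confidence bound has a statistical term of order $n^{-1/d}$. Later work obtains faster rates when the cost is smooth in Euclidean coordinates. We show that the existence of shortest paths is enough. On every compact geodesic space of dimension $d>2$, for every Lipschitz cost and every $k>1$, the relaxation lowers the dimension in the sampling error from $d$ to $\max\{2,d/k,d-1/2\}$. The same gain holds for the unrelaxed Wasserstein cost of any order larger than one. For example, the squared $2$-Wasserstein distance has confidence intervals of radius $O(n^{-2/(2d-1)})$ when $d\geq3$. Lower bounds show that the exponent and the dependence on the size of the ball are sharp. The method also gives the sharp exponents for $\ell_q$ norms with $1\le q\le 2$, and the Euclidean rate under a lower bound on Ricci curvature alone.
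\end{abstract}

\section{Introduction}

An optimal transport cost $D_{\widetilde c}(\mu_\infty,\nu)$ is usually estimated by replacing the population measure $\mu_\infty$ with the empirical measure $\mu_n$ of $n$ independent observations. For a Lipschitz cost function $\widetilde c$ on a metric space $(\cS,\dist)$ of dimension $d>2$, the error is $O(n^{-1/d})$ \cite{dudley,weedbach}. Motivated by this slow convergence, Mahdian, Blanchet and Glynn \cite{mbg} introduced the relaxation
\[
G_\delta(\mu_n,\nu)=\min\{D_{\widetilde c}(\sigma,\nu):\cW_k^k(\mu_n,\sigma)\le\delta\},
\]
where $\cW_k$ is the Wasserstein distance of order $k$, and used it to train Wasserstein GANs. Write $r=\delta^{1/k}$ for the radius of the ball. For $k>1$, their statistical result \cite[Theorem 4 and Remark 3]{mbg} gives, with high probability,
\begin{equation}\label{eq:old}
|G_0(\mu_\infty,\nu)-G_\delta(\mu_n,\nu)|\lesssim r^{1-k}n^{-1/d}+r .
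\end{equation}
The first term accounts for sampling and the second for the relaxation. The relaxation is meant to regularize the problem, but the first term shows no statistical benefit from it.

We show that there is such a benefit, and we determine its size. Suppose that $\cS$ is geodesic, as is any convex subset of a normed space. For $r\ge n^{-1/d}$, we replace the first term of (\ref{eq:old}) by
\begin{equation}\label{eq:new}
r\,(nr^d)^{-1/\Delta},\qquad \Delta=\max\Big\{2,\ \frac dk,\ d-\frac12\Big\}<d,
\end{equation}
with a logarithmic factor only when the maximum is attained more than once. More precisely, (\ref{eq:new}) bounds $|G_\delta(\mu_n,\nu)-G_\delta(\mu_\infty,\nu)|$ simultaneously for all $\nu$ and all $1$-Lipschitz costs. The same argument shortens the confidence interval for the unrelaxed cost $\cW_p^p$ when $p>1$. A variant treats $\cW_1$ when the supports are separated. If more is known about the geometry, the number $d-1/2$ can be lowered. The table gives some cases, for $d\ge6$, next to the best earlier bounds known to us.

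\begin{center}
\begin{tabular}{llll}
\toprule
Quantity & Space & Earlier bound & This paper\\
\midrule
$G_\delta$, $k=2$, $\delta$ fixed & geodesic & $n^{-1/d}$ \cite{mbg,hsm} & $n^{-2/(2d-1)}$\\
$\cW_2^2$ & geodesic & $n^{-1/d}$ \cite{mbg,hsm} & $n^{-2/(2d-1)}$\\
$\cW_2^2$ & $\ell_q^d$, $1\le q<2$ & $n^{-q/d}$ \cite{mnw} & $n^{-2q/(2d-2+q)}$\\
$\cW_2^2$ & $\mathrm{Ric}\ge0$, uniformly & $n^{-1/d}$ \cite{mbg,hsm} & $n^{-2/d}$\\
$\cW_1$, separated supports & geodesic & $n^{-1/d}$ \cite{dudley} & $(\log n/n)^{1/(d-1)}$\\
$\cW_1$, separated supports & Euclidean & $n^{-2/d}$ \cite{mnw} & $(\log n/n)^{2/(d-1)}$\\
\bottomrule
\end{tabular}
\end{center}

The closest earlier results concern smooth costs. Chizat et al.\ \cite{chizat} proved the rate $n^{-2/d}$ for the squared Euclidean cost. Manole and Niles-Weed \cite{mnw} obtained $n^{-\alpha/d}$ for costs of H\"older smoothness $\alpha\le2$. Hundrieser, Staudt and Munk \cite{hsm} treated Lipschitz costs on metric spaces, where their rate is $n^{-1/d}$, as well as semiconcave and H\"older costs in charts. Kato and Wang \cite{kato} studied how the Euclidean rate changes as the two measures approach each other. Like \cite{chizat,mnw,hsm}, we reduce the problem to the metric entropy of a class of dual potentials. In the Euclidean case our exponent for $\cW_p^p$, $p>1$, is the known one. In the other direction, Liang \cite{liang} and Niles-Weed and Rigollet \cite{nwr} showed that no estimator of $\cW_1$ improves on the exponent $1/d$ in the worst case. So a better exponent for the unrelaxed cost cannot hold for all Lipschitz costs and all measures.

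Our main tool is an entropy bound that uses no coordinates. We select a sparse random set of points, called hubs, so that a given shortest path can be routed through a hub with a small expected detour. A dual potential can then be reconstructed from one semiconcave function of a single real variable per hub. At accuracy $\epsilon$, the long paths need about $\epsilon^{-(d-1)}$ hubs, and each function needs about $\epsilon^{-1/2}$ bits. This is the origin of the exponent $d-1/2$. Hitting long paths by random sampling, and storing distance information at hubs, are ideas from graph algorithms \cite{uy,chkz}. The one-dimensional entropy bound is Bronshtein's \cite{bronshtein}. Our lower bounds combine the translated measures used in \cite{mnw} with an anisotropic grid and with the moment matching method of \cite{lns,cailow}, which was applied to Wasserstein distances in \cite{liang,nwr}.

Section \ref{sec:formulation} describes the dual potentials of the relaxed problem and the geometric exponent that governs them. Section \ref{sec:stats} states the statistical bounds, and Section \ref{sec:lower} shows that they are sharp. The theorems are proved in the Appendix.

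\section{Problem Formulation, Duality and Geometry}\label{sec:formulation}

Let $(\cS,\dist)$ be a compact metric space, scaled to have diameter at most $1$. A $\xi$-net is a subset of $\cS$ whose closed $\xi$-balls cover $\cS$. We assume that, for some real $d>2$ and $H\ge1$,
\begin{equation}\label{eq:cover}
\cS\text{ has a $\xi$-net with at most }H\xi^{-d}\text{ points for every }0<\xi\le1 .
\end{equation}
All nets below satisfy this bound. Unless stated otherwise, $\cS$ is \emph{geodesic}: any two points $x,y$ are joined by a path of length $\dist(x,y)$.

The cost $\widetilde c:\cS\times\cS\to[0,\infty)$ is continuous and $L$-Lipschitz in its first argument, with $L>0$. For probability measures $\mu,\nu$ on $\cS$, let $D_{\widetilde c}(\mu,\nu)$ be the minimum of $\int\widetilde c\,d\pi$ over their couplings, and let $\cW_k^k=D_{\dist^k}$. For $k\ge1$ and $\delta=r^k\ge0$, set
\[
G_\delta(\mu,\nu)=\min\{D_{\widetilde c}(\sigma,\nu):\cW_k(\mu,\sigma)\le r\}.
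\]
The ball contains every measure when $r\ge1$, so we take $r\le1$. The map $D_{\widetilde c}(\cdot,\nu)$ is $L$-Lipschitz for $\cW_1$, and $\cW_1\le\cW_k$. Hence
\begin{equation}\label{eq:bias}
0\le G_0(\mu,\nu)-G_\delta(\mu,\nu)\le Lr .
\end{equation}
For $\delta>0$, the Lagrangian representation \cite[Theorem 2]{mbg} reads
\begin{equation}\label{eq:dual}
G_\delta(\mu,\nu)=\max_{\lambda\ge0}\{D_{c_\lambda}(\mu,\nu)-\lambda\delta\},\qquad
c_\lambda(w,y)=\min_{x\in\cS}\{\widetilde c(x,y)+\lambda\dist^k(w,x)\}.
\end{equation}
This leads us to the Hopf--Lax operators and the function classes
\[
Q_\lambda v(x)=\min_{y\in\cS}\{v(y)+\lambda\dist^k(x,y)\},\qquad
\cF_{k,r}=\{Q_{r^{1-k}}v:\ v\text{ is $1$-Lipschitz}\}.
\]
Write $\|\mu-\mu'\|_{k,r}=\sup_{u\in\cF_{k,r}}|\int u\,d(\mu-\mu')|$. The next result shows that this one quantity controls the relaxed problem for all costs and all targets.

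\begin{thm}\label{thm:dual}
Let $k>1$ and $0<r\le1$. Every member of $\cF_{k,r}$ is $1$-Lipschitz, and for all $\mu,\mu',\nu$,
\begin{align*}
|G_\delta(\mu,\nu)-G_\delta(\mu',\nu)|&\le L\,\|\mu-\mu'\|_{k,r},\\
|\cW_k^k(\mu,\nu)-\cW_k^k(\mu',\nu)|&\le k\,\|\mu-\mu'\|_{k,1}.
\end{align*}
\end{thm}

The size of $\cF_{k,r}$ depends on how many points are needed to come close to the shortest paths of $\cS$. The detour caused by passing through $z$ on the way from $x$ to $y$ is the excess function of Abresch and Gromoll \cite{ag},
\[
e_{x,y}(z)=\dist(x,z)+\dist(z,y)-\dist(x,y).
\]
We say that $\cS$ \emph{has hub exponent} $a\in(0,d-1]$, with constant $K\ge1$, if for all $0<\eta\le s\le1$ there is a probability measure $\omega_{s,\eta}$ on $\cS$ such that
\begin{equation}\label{eq:hub}
\omega_{s,\eta}\{z:e_{x,y}(z)\le\eta\}\ge K^{-1}s^d(\eta/s)^a
\qquad\text{whenever }s\le\dist(x,y)\le2s .
\end{equation}
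The first example shows that this holds automatically with $a=d-1$.

\paragraph{Example 1: Arbitrary geodesic spaces, $a=d-1$.}
Let $\omega_{s,\eta}$ be uniform on an $\eta/2$-net. A ball of radius $\eta/2$ covers a length of at most $\eta$ of a shortest path from $x$ to $y$. So at least $s/\eta$ net points lie within $\eta/2$ of the path, and each of them has excess at most $\eta$. Their mass is at least $(s/\eta)(\eta/2)^d/H$, which gives (\ref{eq:hub}) with $K=2^dH$.

\paragraph{Example 2: Norms of smoothness $q$, $a=(d-1)/q$.}
Let $\cS$ be a convex subset of a normed space in which, for some $q\in[1,2]$ and $A>0$,
\[
\|v+w\|+\|v-w\|\le2+2A\|w\|^q\qquad\text{whenever }\|v\|=1 .
\]
The $\ell_q$ norm satisfies this with $A=1$, by Clarkson's inequality $\|v+w\|^q+\|v-w\|^q\le2\|v\|^q+2\|w\|^q$. Let $z_0$ lie in the middle third of the segment $[x,y]$, and let $v$ be the unit vector from $x$ towards $y$. By the triangle inequality,
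\[
e_{x,y}(z_0+w)\le\|\tfrac s3v+w\|+\|\tfrac s3v-w\|-\tfrac{2s}3\le2A(s/3)^{1-q}\|w\|^q .
\]
This is at most $\eta$ if $\|w\|\le\xi:=c_0s(\eta/s)^{1/q}$, for a small $c_0=c_0(A)$. At least $s/(6\xi)$ points of a $\xi$-net lie within $\xi$ of the middle third. The uniform measure on the net gives them mass at least $s\xi^{d-1}/(6H)$, which proves (\ref{eq:hub}).

\paragraph{Example 3: Ricci curvature bounded below, $a=(d-1)/2$.}
Let $\cS$ be a closed connected Riemannian $d$-manifold of diameter at most $1$ with $\mathrm{Ric}\ge-(d-1)$, and let $\omega$ be its normalized volume. By the Bishop--Gromov inequality, a ball of radius $\xi\le1$ has mass at least $c_d\xi^d$, so (\ref{eq:cover}) holds. We use the following estimate of Colding and Naber \cite[Section 2]{cn}: if $z_0$ lies in the middle third of a shortest path from $x$ to $y$ and $\xi\le c'_d\,\dist(x,y)$, then the average of $e_{x,y}$ over $B(z_0,\xi)$ is at most $C_d\,\xi^2/\dist(x,y)$. Take $\xi=c_0\sqrt{s\eta}$ with $c_0=c_0(d)$ small. By Markov's inequality, $e_{x,y}\le\eta$ on at least half of each such ball. There are at least $s/(6\xi)$ disjoint open balls of this kind. So (\ref{eq:hub}) holds with $\omega_{s,\eta}=\omega$, and both $H$ and $K$ depend only on $d$.

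\section{The Statistics of the Relaxed Problem}\label{sec:stats}

Let $\mu_n$ be the empirical measure of $n$ i.i.d.\ observations from an arbitrary probability measure $\mu_\infty$ on $\cS$. Fix a hub exponent $a$; the choice $a=d-1$ is always available. For $k>1$ define
\[
\Delta_k=\max\Big\{2,\ \frac dk,\ a+\frac12\Big\},\qquad
\psi_k(n,r)=
\begin{cases}
n^{-1/d},& nr^d<1,\\
r\,(nr^d)^{-1/\Delta_k},& nr^d\ge1 .
\end{cases}
\]
If the maximum defining $\Delta_k$ is attained more than once, the second line is multiplied by $\log^{3/2}(2nr^d)$. Note that $\Delta_k<d$. For $\rho\in(0,1)$ put $t_n=\sqrt{\log(1/\rho)/(2n)}$. Constants $C$ depend only on $d,H,a,K$ and $k$, unless stated otherwise.

\begin{thm}\label{thm:main}
Let $k>1$ and $0<r=\delta^{1/k}\le1$. Then $\E\|\mu_n-\mu_\infty\|_{k,r}\le C\psi_k(n,r)$. Put $\epsilon_n=C\psi_k(n,r)+t_n$. With probability at least $1-\rho$, simultaneously for all $\nu$ and all $L$-Lipschitz costs $\widetilde c$,
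\begin{equation}\label{eq:main}
|G_\delta(\mu_n,\nu)-G_\delta(\mu_\infty,\nu)|\le L\epsilon_n ,
\end{equation}
and consequently
\[
G_\delta(\mu_n,\nu)-L\epsilon_n\le G_0(\mu_\infty,\nu)\le G_\delta(\mu_n,\nu)+L\epsilon_n+L\delta^{1/k}.
\]
\end{thm}

\begin{remark}
The target $\nu$ in (\ref{eq:main}) may depend on the data. In particular, a generative model that minimizes $G_\delta(\mu_n,\nu)$ over any family of measures $\nu$ is within $2L\epsilon_n$ of the optimum of the population objective $G_\delta(\mu_\infty,\nu)$ over that family.
\end{remark}

\begin{remark}
Standard arguments already remove the factor $r^{1-k}$ from (\ref{eq:old}). For all $k\ge1$, and without the geodesic assumption, with probability at least $1-2\rho$,
\[
-L(Cn^{-1/d}+t_n)\le G_0(\mu_\infty,\nu)-G_\delta(\mu_n,\nu)\le L(r+t_n).
\]
The left inequality follows from (\ref{eq:bias}), the bound $\E\cW_1(\mu_n,\mu_\infty)\le Cn^{-1/d}$ and McDiarmid's inequality. The right one follows from (\ref{eq:bias}) and Hoeffding's inequality for one optimal potential of $(\mu_\infty,\nu)$. The new content of Theorem \ref{thm:main} is (\ref{eq:main}): the difference above equals the nonrandom number $G_0(\mu_\infty,\nu)-G_\delta(\mu_\infty,\nu)$ up to an error that is $o(n^{-1/d})$ as soon as $nr^d\to\infty$.
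\end{remark}

For Wasserstein costs, the gain carries over to the confidence interval for the unrelaxed cost, however small $\delta$ is.

\begin{thm}\label{thm:wass}
Let $\widetilde c=\dist^p$, $k\ge1$ and $\delta\ge0$.
\begin{enumerate}
\item[(i)] Let $p>1$ and $\epsilon_n=C\psi_p(n,1)+t_n$, where $C$ depends on $p$ in place of $k$. With probability at least $1-\rho$, for all $\nu$,
\begin{equation}\label{eq:wass}
G_\delta(\mu_n,\nu)-p\,\epsilon_n\le\cW_p^p(\mu_\infty,\nu)\le G_\delta(\mu_n,\nu)+p\,\epsilon_n+p\,\delta^{1/k}.
\end{equation}
\item[(ii)] Let $p=1$, $a>2$, $n\ge2$, $s_*\in(0,1]$ and $\epsilon_n=C(\log n/n)^{1/a}+t_n$, where $C$ depends on $s_*$ in place of $k$. With probability at least $1-\rho$, (\ref{eq:wass}) holds for all $\nu$ whose support is at distance at least $s_*$ from that of $\mu_\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
Take $\delta=0$ and $a=d-1$ in part (i). On every geodesic space the radius is $O(n^{-2/(2d-1)})$ if $d>5/2$ and $p>2d/(2d-1)$. It is $O(n^{-1/2})$ if $d<5/2$ and $p>d/2$.
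\end{remark}

\begin{remark}
Part (i) fails without geodesics. Let $\cS=[0,1/(2d)]^d\times\{0,1/2\}$ with the $\ell_1$ metric, and let $\mu_\infty$ and $\nu$ be uniform on the two layers. Since $(1/2+t)^p\ge2^{-p}+p2^{1-p}t$,
\[
\cW_p^p(\mu_n,\nu)-\cW_p^p(\mu_\infty,\nu)\ge p2^{1-p}\,\cW_1(\mu_n,\mu_\infty)\gtrsim n^{-1/d}.
\]
\end{remark}

\section{Optimality of the Rates}\label{sec:lower}

In this section $d\ge3$ is an integer, $1\le q\le2$, and $\cS=\{x\in\mathbb R^d:\|x\|_q\le1/2\}$ carries the $\ell_q$ metric. We take $a=(d-1)/q$, as in Example 2. The case $q=1$ has $a=d-1$, so it shows that the bounds for general geodesic spaces are sharp.

\begin{thm}\label{thm:lower}
Let $k>1$ with $\Delta_k>2$. Consider one of the following functionals $T$ and rates $\gamma$:
\begin{enumerate}
\item[(i)] $T=G_\delta(\cdot,\nu)$ with $\widetilde c=\dist$ and $n^{-1/d}\le r\le1/10$, and $\gamma=r(nr^d)^{-1/\Delta_k}$;
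\item[(ii)] $T=\cW_k^k(\cdot,\nu)$ and $\gamma=n^{-1/\Delta_k}$;
\item[(iii)] $T=\cW_1(\cdot,\nu)$, restricted to measures supported at distance at least $1/20$ from the support of $\nu$, and $\gamma=n^{-1/a}$.
\end{enumerate}
There are $c_0>0$ and $n_0$, depending only on $d,q,k$, such that for every $n\ge n_0$ there is a measure $\nu$ with
\[
\sup_{\mu_\infty}\big\{\E T(\mu_n)-T(\mu_\infty)\big\}\ge c_0\gamma,
\qquad
\inf_{\widehat T}\sup_{\mu_\infty}\mathbb P\Big(|\widehat T-T(\mu_\infty)|\ge\frac{c_0\gamma}{\log n}\Big)\ge\frac13 .
\]
The infimum is over all estimators based on the $n$ observations and on knowledge of $\nu$.
\end{thm}

\begin{remark}
When $\Delta_k>2$ and $d/k\ne a+1/2$, the rate in (\ref{eq:main}) is therefore exact up to constants, jointly in $n$ and $r$ over the range in (i), already for the cost $\widetilde c=\dist$ used in Wasserstein GANs. The rate in Theorem \ref{thm:wass}(i) is exact as well, and no other estimator gains more than a factor $\log n$. We have not determined whether such a logarithmic gain is possible, nor whether the logarithms in the tie cases and in Theorem \ref{thm:wass}(ii) are needed.
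\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:dual}}

Let $v$ be $1$-Lipschitz and $u=Q_\lambda v$. Fix $x,x'$ and a minimizer $y$ for $u(x)$. If $\dist(x',y)\le\dist(x,y)$, then $u(x')\le u(x)$. Otherwise choose $y'$ on a shortest path from $x'$ to $y$ with $\dist(x',y')=\dist(x,y)$. Then $\dist(y',y)\le\dist(x,x')$, so
\[
u(x')\le v(y')+\lambda\dist^k(x,y)\le u(x)+\dist(x,x').
\]
Thus $u$ is $1$-Lipschitz.

Next, let $\lambda_0=r^{1-k}$ and $0<\lambda<\lambda_0$, and define $\lambda_1$ by $\lambda^{-1/(k-1)}=\lambda_0^{-1/(k-1)}+\lambda_1^{-1/(k-1)}$. Then $\min_{0\le t\le\ell}\{\lambda_0t^k+\lambda_1(\ell-t)^k\}=\lambda\ell^k$. Since $\cS$ is geodesic,
\[
\lambda\dist^k(x,y)=\min_z\{\lambda_0\dist^k(x,z)+\lambda_1\dist^k(z,y)\},
\]
and so $Q_\lambda v=Q_{\lambda_0}Q_{\lambda_1}v$. Also, $Q_0v$ is constant. Therefore
\begin{equation}\label{eq:nested}
Q_\lambda v\in\cF_{k,r}\qquad\text{for all $1$-Lipschitz $v$ and }0\le\lambda\le r^{1-k}.
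\end{equation}

If $\lambda$ is optimal in (\ref{eq:dual}), then $G_\delta\le G_0-\lambda\delta$, because $c_\lambda\le\widetilde c$. By (\ref{eq:bias}), $\lambda\le Lr^{1-k}$. For continuous $\beta$, let $\alpha_\beta(x)=\min_y\{\widetilde c(x,y)-\beta(y)\}$, which is $L$-Lipschitz. Kantorovich duality for $c_\lambda$ gives
\begin{equation}\label{eq:sup}
G_\delta(\mu,\nu)=\sup_{0\le\lambda\le Lr^{1-k}}\ \sup_\beta\Big\{\int Q_\lambda\alpha_\beta\,d\mu+\int\beta\,d\nu-\lambda\delta\Big\}.
\end{equation}
The index set does not depend on $\mu$, and $Q_\lambda\alpha_\beta=L\,Q_{\lambda/L}(\alpha_\beta/L)\in L\cF_{k,r}$ by (\ref{eq:nested}). This proves the first inequality.

The cost $\dist^k$ is $k$-Lipschitz in each argument. So $\cW_k^k(\mu,\nu)$ is the supremum of $\int Q_1(-\beta)\,d\mu+\int\beta\,d\nu$ over $k$-Lipschitz $\beta$. Here $Q_1(-\beta)=k\,Q_{1/k}(-\beta/k)\in k\cF_{k,1}$, which proves the second inequality. \qed

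\section{Proof of Theorem \ref{thm:main}}

Adding constants to test functions changes nothing. So from now on we normalize all $1$-Lipschitz test functions to vanish at a fixed point, which makes them bounded by $1$. For a class $\cF$ of such functions, let $\Ent(\cF,\epsilon)$ be the supremum of the logarithm of its $\epsilon$-packing number in $L^2(P)$, over finitely supported probability measures $P$ on the support of $\mu_\infty$. Symmetrization and Dudley's entropy bound (see \cite{lb}) give, for every $\zeta\in(0,1]$ and a universal $C$,
\begin{equation}\label{eq:dudley}
\E\sup_{u\in\cF}\Big|\int u\,d(\mu_n-\mu_\infty)\Big|\le C\zeta+\frac C{\sqrt n}\int_\zeta^1\sqrt{1+\Ent(\cF,\epsilon)}\,d\epsilon .
\end{equation}
We first turn (\ref{eq:hub}) into a random set of hubs, and then use the hubs to bound the entropy.

\begin{lemma}\label{lem:hubs}
For $0<\eta\le s\le1$ there is a random set $Z\subset\cS$, always of size at most $Cs^{-d}(s/\eta)^a$, with the following property. For all $x,y$ with $s\le\dist(x,y)\le2s$, the quantity $e_{x,y}(Z)=\min_{z\in Z}e_{x,y}(z)$ satisfies
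\[
e_{x,y}(Z)\le2s,\qquad\E\,e_{x,y}(Z)^2\le C\eta^2 .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:hubs}.
\end{proof}

\begin{prop}\label{prop:entropy}
Let $\Delta'=\max\{d/k,a+1/2\}$. Then $\Ent(\cF_{k,r},\epsilon)\le C\epsilon^{-d}$ for $0<\epsilon\le1$, and
\[
\Ent(\cF_{k,r},\epsilon)\le Cr^{-d}(r/\epsilon)^{\Delta'}\qquad\text{for }0<\epsilon\le r .
\]
If $d/k=a+1/2$, the last bound is multiplied by $\log(2r/\epsilon)$.
\end{prop}

\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

Put $m=nr^d$. If $m<1$, use the first bound of Proposition \ref{prop:entropy} in (\ref{eq:dudley}) with $\zeta=n^{-1/d}$. Since $d>2$, this gives $Cn^{-1/d}$.

If $m\ge1$, take $\zeta=rm^{-1/\Delta_k}$. The range $r\le\epsilon\le1$ contributes at most $Cn^{-1/2}r^{1-d/2}=Crm^{-1/2}$ to (\ref{eq:dudley}). After the substitution $\epsilon=rt$, the range $\zeta\le\epsilon\le r$ contributes at most
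\[
Crm^{-1/2}\int_{m^{-1/\Delta_k}}^1t^{-\Delta'/2}\,dt ,
\]
with an extra factor $\sqrt{\log(2/t)}$ in the integrand if $d/k=a+1/2$. If $\Delta'<2$, the integral is bounded, with or without the extra factor. Otherwise, without that factor, it is at most $\log m$ if $\Delta'=2$ and at most $Cm^{1/2-1/\Delta'}$ if $\Delta'>2$. The extra factor is at most $\sqrt{\log(2m)}$. In all cases $\E\|\mu_n-\mu_\infty\|_{k,r}\le C\psi_k(n,r)$.

Changing one observation changes $\|\mu_n-\mu_\infty\|_{k,r}$ by at most $1/n$. By McDiarmid's inequality, it exceeds its mean by more than $t_n$ with probability at most $\rho$. Theorem \ref{thm:dual} now gives (\ref{eq:main}), and (\ref{eq:bias}) gives the last assertion. \qed

\section{Proof of Theorem \ref{thm:wass}}

By (\ref{eq:bias}) applied to $\mu_n$ with $L=p$, it suffices to show that $|\cW_p^p(\mu_n,\nu)-\cW_p^p(\mu_\infty,\nu)|\le p\epsilon_n$. For $p>1$ this follows from the second inequality of Theorem \ref{thm:dual} and the bound just proved for $\|\mu_n-\mu_\infty\|_{p,1}$.

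Let $p=1$. In the dual problem it suffices to use the potentials $u(x)=\min_{y\in\operatorname{supp}\nu}\{\dist(x,y)-\beta(y)\}$. Each of them is $1$-Lipschitz on $\cS$, and every $x\in\operatorname{supp}\mu_\infty$ has a point $y(x)$ with
\[
\dist(x,y(x))\ge s_*,\qquad u(x)=u(y(x))+\dist(x,y(x)).
\]
Let $\cF$ be the class of all normalized $1$-Lipschitz functions with this property. It does not depend on $\nu$.

For $\epsilon\le s_*$, let $Z$ be the union of the sets of Lemma \ref{lem:hubs} for $\eta=\epsilon$ and $s=2^js_*\le1$, $j\ge0$. Then $|Z|\le C\epsilon^{-a}$. Given $u\in\cF$, define
\[
\widetilde u(x)=\min_{z\in Z}\{\epsilon\lfloor u(z)/\epsilon\rfloor+\dist(x,z)\}.
\]
For $x\in\operatorname{supp}\mu_\infty$ we have $u(x)\le u(z)+\dist(x,z)\le u(x)+e_{x,y(x)}(z)$. Hence $\E\|\widetilde u-u\|^2_{L^2(P)}\le C_1^2\epsilon^2$ for some constant $C_1$ and every $P$ in the definition of $\Ent$. For each realization of $Z$ there are at most $(4/\epsilon)^{|Z|}$ possible functions $\widetilde u$.

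Consider a finite subset of $\cF$ with pairwise $L^2(P)$ distances greater than $4C_1\epsilon$. By Markov's inequality and averaging, some realization of $Z$ gives $\|\widetilde u-u\|_{L^2(P)}\le2C_1\epsilon$ for at least half of its members. These members have distinct $\widetilde u$. After rescaling $\epsilon$, and by monotonicity for larger $\epsilon$, we get $\Ent(\cF,\epsilon)\le C\epsilon^{-a}\log(2/\epsilon)$ for $0<\epsilon\le1$. Since $a>2$, (\ref{eq:dudley}) with $\zeta=(\log n/n)^{1/a}$ bounds the expected supremum by $C\zeta$. McDiarmid's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

Given distinct points $x_1^\pm,\dots,x_n^\pm,x_*$, a weight $w\in\{1/2,1\}$ and $\theta\in[-1,1]^n$, define
\[
\sigma_\theta=\frac1{2n}\sum_{i=1}^n\big[(1+\theta_i)\dirac_{x_i^+}+(1-\theta_i)\dirac_{x_i^-}\big],\qquad
P_\theta=w\sigma_\theta+(1-w)\dirac_{x_*},\qquad
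\bar\theta=\frac1n\sum_{i=1}^n|\theta_i| .
\]

\begin{lemma}\label{lem:pairs}
Let $T$ be a convex functional with $T(P_\theta)=f(\bar\theta)$, where $f(s)-f(s')\ge\gamma(s-s')$ for $0\le s'\le s\le1$. Then both conclusions of Theorem \ref{thm:lower} hold, with universal $c_0$ and $n_0$, and with $\mu_\infty$ ranging over the measures $P_\theta$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:pairs}.
\end{proof}

The three functionals in the theorem are convex, by (\ref{eq:sup}) and Kantorovich duality. It remains to choose the points and $\nu$. In parts (ii) and (iii) we set $r=1/10$ and assume $n\ge10^d$. In part (iii) we also set $k=1$. Implicit constants depend only on $d,q,k$.

\paragraph{The grid.}
Let $b=1/(40d)$. Put $\kappa=(nr^d)^{-1/\Delta_k}$ in parts (i) and (ii), and $\kappa=n^{-1/a}$ in part (iii), so that $\kappa\le1$. We choose a shift $g$ and a rectangular grid as follows.
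\begin{enumerate}
\item[(A)] In parts (i) and (ii) with $\Delta_k=a+1/2$, let $g=\frac r2\mathbf e_d$. The spacing is $br\kappa^{1/q}$ in the first $d-1$ coordinates and $br\kappa^{1/2}$ in the last.
\item[(B)] In parts (i) and (ii) with $\Delta_k=d/k>a+1/2$, let $g=0$. All spacings are $br\kappa^{1/k}$.
\item[(C)] In part (iii), let $g=\frac r2\mathbf e_d$. The grid lies in the hyperplane $z_d=0$ and has spacing $br\kappa^{1/q}$. In this case all vectors $z$ below lie in that hyperplane.
\end{enumerate}
In each case the grid has at least $n$ points in $[0,b]^d$. Choose $n$ of them as $x_1^-,\dots,x_n^-$, and let $x_i^+=x_i^-+\tau\mathbf e_1$. Here $\tau$ is the first spacing times a constant $b'\le1/2$ chosen below. Let $\nu'$ be the translate of $\sigma_0$ by $g$. All these measures are supported within distance $1/10$ of the origin.

\paragraph{The transport cost on the grid.}
Let $h:[0,\infty)\to[0,\infty)$ be any convex nondecreasing function with $h(s)=s^k$ on $[0,r]$. Let $\ell=k(r/2)^{k-1}$ in cases (A) and (C), and $\ell=0$ in case (B). The function
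\[
B(z)=h(\|g+z\|_q)-\|g\|_q^k-\ell z_d
\]
is convex and vanishes at $0$. For $\|z\|_q\le r/4$ it does not depend on $h$. On that set, $B(z)=\|z\|_q^k$ in case (B). In the other cases, adding and subtracting $(r/2+z_d)^k$ gives
\[
B(z)\asymp r^k\Big(\sum_{j<d}|z_j/r|^q+|z_d/r|^2\Big).
\]
Consider the box centered at $0$ whose side lengths are the spacings. It lies in $\{\|z\|_q\le r/4\}$, and $B\gtrsim r^k\kappa$ on its boundary. By convexity the same bound holds outside the box. So it holds for the difference of any two points from different pairs. We can therefore fix $b'$ so small that
\[
\beta:=B(\tau\mathbf e_1)=B(-\tau\mathbf e_1)\asymp r^k\kappa
\]
is the smallest value of $B$ on nonzero differences of the points $x_i^\pm$.

Moving mass from $x$ to $x'+g$ costs $\|g\|_q^k+\ell(x'_d-x_d)+B(x'-x)$. The middle term has mean zero under every coupling of $\sigma_\theta$ and $\sigma_0$. Every such coupling gives mass at least $\bar\theta/2$ to $\{x\ne x'\}$, and this amount is attained by moving mass only within pairs. Hence, for every $h$ as above,
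\begin{equation}\label{eq:exact}
D_{h\circ\dist}(\sigma_\theta,\nu')=T_\theta:=\|g\|_q^k+\beta\bar\theta/2 .
\end{equation}
The optimal plan moves no mass farther than $r$, so $T_\theta\le r^k$. Taking $h(s)=s^k$, $\nu=\nu'$ and $w=1$ in Lemma \ref{lem:pairs} proves parts (ii) and (iii).

\paragraph{The relaxed cost.}
For part (i), let $w=1/2$, $x_*=-(\frac25+r)\mathbf e_d$, $y_*=-(\frac25-r)\mathbf e_d$ and $\nu=\frac12\nu'+\frac12\dirac_{y_*}$. Put $t=(2r^k-T_\theta)^{1/k}\in[r,2r]$. We claim that
\begin{equation}\label{eq:relaxedexact}
G_\delta(P_\theta,\nu)=r-t/2 .
\end{equation}
For the upper bound, move $\sigma_\theta$ to $\nu'$ and move $x_*$ a distance $t$ towards $y_*$. This uses the budget $(T_\theta+t^k)/2=\delta$ and leaves a $\cW_1$ cost of at most $(2r-t)/2$.

For the lower bound, let $\lambda=1/(kt^{k-1})$. Let $h(s)=s^k$ on $[0,t]$, continued linearly with slope $1/\lambda$. Then $\lambda h$ is $1$-Lipschitz and $h(s)\le s^k$, so $c_\lambda\ge\lambda h\circ\dist$. The set $\{x_*,y_*\}$ and the ball of radius $1/10$ around the origin both have diameter at most $1/5$, and they are at distance at least $1/5$. A coupling of $P_\theta$ and $\nu$ sends equal masses between these sets in the two directions. Those masses can be rematched inside the sets at no greater cost. So (\ref{eq:dual}) and (\ref{eq:exact}) give
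\[
G_\delta(P_\theta,\nu)\ge\frac\lambda2\big(T_\theta+h(2r)\big)-\lambda r^k
=\frac\lambda2(T_\theta+t^k)+\frac{2r-t}2-\lambda r^k=r-\frac t2 .
\]
This proves (\ref{eq:relaxedexact}). The derivative of its right side with respect to $\bar\theta$ is $\beta/(4kt^{k-1})\asymp r\kappa$. Lemma \ref{lem:pairs} now proves part (i). \qed

\section{Proof of Proposition \ref{prop:entropy}}\label{app:entropy}

The first bound is the classical one for Lipschitz functions \cite{kt}. Take nets at the scales $2^i\epsilon\le1$, and round the values of $u$ on each net to multiples of its scale. There are at most $C$ choices at a point of the coarsest net. There are also at most $C$ choices at any other point, given the rounded value at a nearest point of the next coarser net. Hence
\begin{equation}\label{eq:lip}
\text{the normalized $1$-Lipschitz functions have a uniform $\epsilon$-cover of size }\exp(C\epsilon^{-d}).
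\end{equation}

For the second bound, fix $0<\epsilon\le r$ and let $\lambda=r^{1-k}$. Define
\[
s_0=r(\epsilon/r)^{1/k},\qquad s_j=2^js_0,\qquad w_j=\lambda s_j^k=2^{jk}\epsilon,\qquad\eta_j=2^{-jk}s_j
\qquad(0\le j\le J),
\]
where $J$ is the largest integer with $s_J\le r$. Note that $\lambda s_j^{k-1}=\epsilon/\eta_j$. Fix an ordered $s_j$-net $N_j$ for each $j$. For $1\le j\le J$, let $Z_j$ be the random set of Lemma \ref{lem:hubs} for $(s_j,\eta_j)$. Points attached to different $j$ are treated as distinct. Given these sets, we assign a short code to each $u\in\cF_{k,r}$ and reconstruct $u$ approximately from it.

Write $u=Q_\lambda v$ with $v$ $1$-Lipschitz. For each $x$ choose a minimizer $y(x)$, independently of the hubs, and let $\ell(x)=\dist(x,y(x))$. From $u(x)\le v(x)$ we get $\lambda\ell(x)^k\le\ell(x)$, so $\ell(x)\le r<2s_J$. Let $A_j=\{x:\ell(x)\le2s_j\}$, and call the least $j$ with $x\in A_j$ the \emph{level} of $x$. Using $y(x)$ as a competitor for $u(x')$ gives
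\begin{equation}\label{eq:flat}
u(x')\le u(x)+\lambda\big(2s_j+\dist(x,x')\big)^k\qquad(x\in A_j,\ x'\in\cS).
\end{equation}

\paragraph{Step 1: Coarse values.}
Call $p\in N_j$ \emph{active} if there is $x_p\in A_j$ with $\dist(p,x_p)\le2s_j$. In that case fix one such $x_p$ and set $b_p=w_j\lfloor u(x_p)/w_j\rfloor$. The first part of the code lists the active points and their values $b_p$.

For $j<J$, assign to each $p\in N_j$ a fixed parent $p'\in N_{j+1}$ within distance $s_{j+1}$. If $p$ is active, so is $p'$. Both $x_p$ and $x_{p'}$ then lie in $A_{j+1}$, at distance at most $8s_j$ from each other. So (\ref{eq:flat}), applied in both directions, gives $|b_p-b_{p'}|\le Cw_j$. Thus there are at most $C$ possibilities at $p$, given the entry of its parent.

At the top level, $2^{-k}r\le w_J\le r$ and $|b_p-u(p)|\le3r$. So there are at most $C$ possibilities at each $p\in N_J$ once a uniform $r$-approximation of $u$ has been chosen from (\ref{eq:lip}). The logarithm of the number of possible first parts is therefore at most
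\begin{equation}\label{eq:coarse}
Cr^{-d}+C\sum_{j=0}^Js_j^{-d}\le Cs_0^{-d}.
\end{equation}

\paragraph{Step 2: One function of one variable at each hub.}
Let $h_j(t)=\lambda t^k$, except that for $k<2$ and $t<s_j$ we set
\[
h_j(t)=w_j\Big(1-\frac k2+\frac k2\,\frac{t^2}{s_j^2}\Big).
\]
Then $h_j(t)\ge\lambda t^k$, by the concavity of $s\mapsto s^{k/2}$ for $k<2$, with equality for $t\ge s_j$. On $[0,8s_j]$, the derivative $h_j'$ is bounded by $Cw_j/s_j$ and is $Cw_j/s_j^2$-Lipschitz. For $z\in Z_j$ define
\[
\phi_z(t)=\min_{y:\,\dist(z,y)\le4s_j}\big\{v(y)+h_j\big(t+\dist(z,y)\big)\big\},\qquad0\le t\le4s_j .
\]
Lipschitz bounds and concavity are preserved by minima. So $\phi_z$ is $Cw_j/s_j$-Lipschitz, and $\phi_z(t)-C_2w_jt^2/s_j^2$ is concave for a constant $C_2=C_2(k)$. By the triangle inequality,
\begin{equation}\label{eq:above}
u(x)\le\phi_z(\dist(x,z))\qquad\text{whenever }\dist(x,z)\le4s_j .
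\end{equation}

Say that $z\in Z_j$ \emph{serves} $x$ if $x$ has level $j$ and $e:=e_{x,y(x)}(z)\le2s_j$. Since $j\ge1$, we then have $\dist(x,z)+\dist(z,y(x))=\ell(x)+e\in(s_j,4s_j]$. So $y(x)$ is admissible in the definition of $\phi_z$, and
\begin{equation}\label{eq:below}
\phi_z(\dist(x,z))\le v(y(x))+\lambda(\ell(x)+e)^k\le u(x)+k4^{k-1}\epsilon\,e/\eta_j .
\end{equation}

Call $z$ \emph{used} if it serves some $x$. A point of $N_j$ within $s_j$ of that $x$ is active and lies within $5s_j$ of $z$. Let $p$ be the first active point of $N_j$ within $5s_j$ of $z$. It is determined by $z$ and the first part of the code. Both $x$ and $x_p$ lie in $A_j$ and $\dist(x,x_p)\le11s_j$, so $|u(x)-b_p|\le Cw_j$ by (\ref{eq:flat}). Also $\epsilon e/\eta_j\le2w_j$. Together with (\ref{eq:above}), (\ref{eq:below}) and the Lipschitz bound, this gives $|\phi_z-b_p|\le Cw_j$ on $[0,4s_j]$. Hence
\[
t\mapsto\frac{\phi_z(s_jt)-b_p}{w_j}-C_2t^2
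\]
is concave, $C$-Lipschitz and bounded by $C$ on $[0,4]$.

By Bronshtein's theorem \cite{bronshtein}, such functions have a uniform $\xi$-cover of size $\exp(C\xi^{-1/2})$ for $0<\xi\le1$. We take $\xi=\epsilon/w_j=2^{-jk}$. The second part of the code says which hubs are used and names, for each used hub, an element of this cover that is within $\xi$ of the function above. That element determines a function $\widetilde\phi_z$ with $\|\widetilde\phi_z-\phi_z\|_\infty\le\epsilon$.

Since $|Z_j|\le Cs_j^{-d}2^{jka}$, and by (\ref{eq:coarse}), the number $M$ of possible codes for any realization of the hubs satisfies
\begin{equation}\label{eq:count}
\log M\le Cs_0^{-d}\sum_{j=0}^J2^{\,j\,(k(a+1/2)-d)} .
\end{equation}
We have $s_0^{-d}=r^{-d}(r/\epsilon)^{d/k}$ and $2^J\le(r/\epsilon)^{1/k}$. So the right side is at most $Cr^{-d}(r/\epsilon)^{\Delta'}$, with an extra factor $\log(2r/\epsilon)$ if $k(a+1/2)=d$.

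\paragraph{Step 3: Reconstruction.}
Let $\widetilde u(x)$ be the smallest of the following numbers:
\begin{itemize}
\item $b_p$, for active $p\in N_0$ with $\dist(x,p)\le s_0$;
\item $\widetilde\phi_z(\dist(x,z))$, for $1\le j\le J$ and used $z\in Z_j$ with $\dist(x,z)\le4s_j$.
\end{itemize}
The function $\widetilde u$ depends only on the hubs and the code. Each listed number is at least $u(x)-C\epsilon$. For the first kind this is (\ref{eq:flat}) applied to $x_p\in A_0$, and for the second it is (\ref{eq:above}).

If $x$ has level $0$, a nearest $p\in N_0$ is active, and $b_p\le u(x_p)\le u(x)+C\epsilon$ by (\ref{eq:flat}). Set $R_u(x)=0$ in this case. If $x$ has level $j\ge1$, then by Lemma \ref{lem:hubs} a hub of least excess in $Z_j$ serves $x$, and (\ref{eq:below}) applies. Set $R_u(x)=e_{x,y(x)}(Z_j)/\eta_j$. In both cases the list is nonempty and
\begin{equation}\label{eq:error}
|\widetilde u(x)-u(x)|\le C\epsilon\,(1+R_u(x)),\qquad\E R_u(x)^2\le C .
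\end{equation}

\paragraph{Step 4: Packing.}
Let $P$ be a finitely supported probability measure. By (\ref{eq:error}) and Markov's inequality for $\int R_u^2\,dP$, there is $C_1\ge1$ such that, for each $u$, we have $\|\widetilde u-u\|_{L^2(P)}\le C_1\epsilon$ on an event of probability at least $1/2$. Consider a finite subset of $\cF_{k,r}$ with pairwise $L^2(P)$ distances greater than $2C_1\epsilon$. By averaging, there is one realization of the hubs for which this bound holds for at least half of its members. Those members have distinct codes, so the subset has at most $2M$ elements. Using (\ref{eq:count}) and replacing $\epsilon$ by $\epsilon/(2C_1)$ proves the proposition. \qed

\section{Proof of Lemma \ref{lem:hubs}}\label{app:hubs}

Let $I$ be the largest integer with $2^I\eta\le s$. For $0\le i\le I$, draw
\[
\Big\lceil2(i+1)Ks^{-d}\Big(\frac s{2^i\eta}\Big)^a\Big\rceil
\]
independent points from $\omega_{s,2^i\eta}$. Let $Z$ consist of all these points and an $s$-net. Each number being rounded is at least $1$, and $\sum_i(i+1)2^{-ia}<\infty$. So $|Z|\le Cs^{-d}(s/\eta)^a$.

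A net point within $s$ of $x$ has excess at most $2s$. Thus $e_{x,y}(Z)\le2s<2^{I+2}\eta$. By (\ref{eq:hub}), $\mathbb P(e_{x,y}(Z)>2^i\eta)\le\exp(-2(i+1))$ for $0\le i\le I$. Therefore
\[
\E\,e_{x,y}(Z)^2\le\eta^2+\sum_{i=0}^I4^{i+2}\eta^2\exp(-2(i+1))\le C\eta^2,
\]
because $\exp(2)>4$. \qed

\section{Proof of Lemma \ref{lem:pairs}}\label{app:pairs}

Let $n_i^\pm$ be the number of observations at $x_i^\pm$, and let $n_i=n_i^++n_i^-$. Under every $P_\theta$, the count $n_i$ is binomial with parameters $n$ and $w/n$.

For the first conclusion, take $\mu_\infty=P_0$. Let $V_i$ be the sign of $n_i^+-n_i^-$, with ties broken by independent fair coins. The law of the sample is invariant under exchanging the two points of any pair. So the vector $V$ is independent of $(n_i,|n_i^+-n_i^-|)_{i\le n}$. It follows that $\E[\mu_n\mid V]=P_{sV}$, where $s=\E|n_1^+-n_1^-|/w$ satisfies
\[
1\ge s\ge\mathbb P(n_1=1)/w=(1-w/n)^{n-1}\ge1/3 .
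\]
By Jensen's inequality, $\E T(\mu_n)\ge f(s)\ge T(P_0)+\gamma/3$.

For the second conclusion we use the following fact \cite{lns,cailow}. There is a universal $c_1>0$ such that, for every integer $J\ge1$, there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with the same moments up to order $J$ and with
\[
\int|t|\,d\Pi_1(t)-\int|t|\,d\Pi_0(t)\ge c_1/J .
\]
Take $J=\lceil\log n\rceil$. Draw $\theta$ from $\Pi_0^{\otimes n}$ or from $\Pi_1^{\otimes n}$, and then draw the sample from $P_\theta$. The probability of a given sample sequence is a product over $i$ of polynomials of degree $n_i$ in $\theta_i$. So the two mixtures give the same probability to every sequence with $\max_in_i\le J$. Their total variation distance is at most
\[
n\,\mathbb P(n_1>J)\le\frac n{(J+1)!}\longrightarrow0 .
\]
Under each prior, $\bar\theta$ has variance at most $1/n$. It is therefore within $c_1/(3J)$ of its mean with probability tending to one. On these two events, the values of $T(P_\theta)$ lie in two intervals at distance at least $\gamma c_1/(3J)$.

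Suppose that an estimator had error less than $\gamma c_1/(6J)$ with probability at least $2/3$ for every $\theta$. Thresholding it would identify the prior with both error probabilities at most $1/3+o(1)$. For large $n$ this contradicts the bound on the total variation distance. \qed

\end{document}
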